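\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{cla}{Property}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\home}{\operatorname{home}}

\title{\LARGE \bf Memoryless team formation in multi-agent systems:\\ the exact exponent of approximate stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the memoryless algorithm of Coviello and Franceschetti, in which leaders build teams of prescribed sizes out of their neighbors in a bipartite network. A leader that is short of followers sends a request with probability $p$, and the request is considered with probability $q$. With $m$ followers and maximum leader degree $\Delta\ge2$, the known bound on the time to come within $\varepsilon m$ followers of the best solution is of order $m(\Delta/pq)^{\lfloor1/\varepsilon\rfloor}$.

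We determine the correct power of $\Delta$. For every fixed $0<\varepsilon<1/2$, on any network and from any initial matching, the expected time is $O(\Delta^{\lceil1/\varepsilon\rceil-2}/pq)$, with an additional factor $\log\Delta$ when $1/\varepsilon$ is an integer. In particular, the bound does not depend on $m$. Conversely, for all large $\Delta$ there are networks on which the expected time from the empty matching is $\Omega(\Delta^{\lceil1/\varepsilon\rceil-2}/pq)$. We also show that, from suitable initial matchings, exact stability can take exponential time on networks of maximum degree three.
\end{abstract}

\section{Introduction}
Many tasks in multi-agent systems require the population to split into groups without the help of a coordinator. When the agents are people, or robots with little hardware, one cannot expect them to maintain prices or distance labels, or to follow a schedule of phases. It is then natural to let each agent react only to what it currently sees. The cost of this simplicity is measured by the time the system needs to reach a good configuration, and a designer needs to know which features of the network govern that time.

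Coviello and Franceschetti~\cite{cf} introduced a model of this kind with two classes of agents. Each \emph{leader} wants a team of a given size, and draws it from the \emph{followers} adjacent to it in a bipartite network. In their algorithm, a leader with an incomplete team contacts a random neighbor with probability $p$, giving priority to neighbors that have no team. The follower considers the request with probability $q$, even if this means leaving its present team. Their main theorem concerns a network with $m$ followers and maximum leader degree $\Delta$ in which all teams can be completed. It states that, for $c\ge1+1/(m(1-\varepsilon))$, fewer than $\varepsilon m$ positions remain vacant after
\begin{equation}\label{eq:old}
c\,\lfloor1/\varepsilon\rfloor\,(\Delta/pq)^{\lfloor1/\varepsilon\rfloor}\,m
\end{equation}
rounds, with probability at least $1-e^{-cm\varepsilon^2/2}$.

How much of \eqref{eq:old} is inherent in the algorithm? We answer this question without changing the algorithm or restricting the network. For fixed $0<\varepsilon<1/2$ and large $\Delta$, the worst-case expected number of rounds is
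$$
\Theta\left(\frac{\Delta^{\lceil1/\varepsilon\rceil-2}}{pq}\right)
$$
whenever $1/\varepsilon$ is not an integer. When $1/\varepsilon$ is an integer, the same lower bound holds and our upper bound is larger by a factor $\log\Delta$. Thus the factor $m$ in \eqref{eq:old} disappears, the probabilities $p$ and $q$ are paid for only once, and the exponent of $\Delta$ drops by one, or by two when $1/\varepsilon$ is an integer. The exponent cannot be lowered further. The networks in our lower bound also show that the exponential gap between approximate and exact stability, established in~\cite{cf} for networks of linearly growing degree, already occurs at degree three for suitable initial matchings.

Following a review of related work, Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the model and the algorithm. Section~\ref{sec:approx} contains the upper bound and Section~\ref{sec:slow} the lower bounds. The main technical step is Lemma~\ref{lem:drift}. It measures the simultaneous progress of the algorithm along many alternating paths, although leaders compete for followers and continually alter each other's paths.

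\subsection{Related work}
The closest work is~\cite{cf}, and we know of no later improvement of \eqref{eq:old}. Its analysis follows one short path at a time, and waits for a run of consecutive rounds in which the right request is made at every step. Coviello et al.~\cite{human} analyzed a related one-to-one rule as a model of human behavior. Hamed and Shamma~\cite{hamed} gave distributed dynamics for many-to-many matching with a different objective, convergence to the core.

The contrast between fast approximation and slow exact convergence is also known for sequential heuristics. Sasaki and Hajek~\cite{sasaki} proved it for simulated annealing, and Giel and Wegener~\cite{giel} for randomized local search and evolutionary algorithms. Our lower bound uses a variant of the layered graphs of these papers, with an analysis that handles parallel moves, a linear number of vacancies, and an empty initial matching. Henzinger et al.~\cite{henzinger} use $\Delta^{2/\varepsilon-1}\log n$ random walks to search for a short augmenting path in an $n$-node graph. Behnezhad et al.~\cite{behnezhad} proved a $\Delta^{\Omega(1/\varepsilon)}$ lower bound for local computation of approximate matchings, which counts queries rather than rounds.

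Agents that keep additional state can approximate matchings much faster, by organizing augmentations in phases~\cite{lotker,harris} or by running an auction~\cite{assadi,liu}. We do not improve on those algorithms. Our results determine what the memoryless rule of~\cite{cf} achieves.

Three known ideas enter our upper bound. The counting of disjoint short augmenting paths is due to Hopcroft and Karp~\cite{hopcroft}, and was adapted to teams in~\cite{cf}. The observation that a random request is either likely to be uncontested, or is made in a neighborhood that is rapidly being used up, comes from the analysis of parallel iterative matching by Anderson et al.~\cite{anderson}; see also~\cite[Lemma 4.1]{chang}. Finally, we turn a state-dependent drift into a tail bound in the manner of Hajek~\cite{hajek} and of Lehre and Witt~\cite{lehre}. We prove all the statements that we use.

\section{Problem formulation}\label{sec:problem}
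We follow the terminology of~\cite{cf}. Let $G=(L\cup F,E)$ be a bipartite network with leaders $L$ and followers $F$, and let $m=|F|$. Leader $\ell$ has neighborhood $N_\ell\subseteq F$ and an integer constraint $c_\ell\ge1$. We write $\Delta=\max_\ell|N_\ell|$ and assume $\Delta\ge2$ throughout. Note that $\Delta\le m$. We also write $x_+=\max\{x,0\}$.

\begin{defn}[Matching]
A matching is a set $M\subseteq E$ such that the teams $T_\ell(M)=\{f:(\ell,f)\in M\}$ are pairwise disjoint and satisfy $|T_\ell(M)|\le c_\ell$. Leader $\ell$ is \emph{poor} if $|T_\ell(M)|<c_\ell$.
\end{defn}

\begin{defn}[Deficit]
The deficit of $M$ is $d(M)=\sum_\ell c_\ell-|M|$. A matching of minimum deficit is a \emph{best} matching, and one of deficit zero is \emph{stable}.
\end{defn}

Fix a best matching $M^*$, and let
$$D(M)=d(M)-d(M^*)=|M^*|-|M|.$$

\begin{defn}[Approximation]
A matching $M$ is a $(1-\varepsilon)$-approximate best matching if $D(M)<\varepsilon m$. If $G$ admits a stable matching, then $D(M)=d(M)$, and $M$ is also called $(1-\varepsilon)$-approximate stable.
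\end{defn}

\section{The algorithm}\label{sec:algorithm}
The algorithm of~\cite{cf} has parameters $p,q\in(0,1]$ and runs in synchronous rounds. A round that begins with matching $M$ consists of two steps, with all random choices independent.
\begin{enumerate}
\item Every poor leader $\ell$ with $T_\ell(M)\ne N_\ell$ sends one request with probability $p$. The recipient is uniform among the unmatched followers in $N_\ell$. If there are none, it is uniform in $N_\ell\setminus T_\ell(M)$.
\item Each request is discarded with probability $1-q$. The surviving requests are called \emph{active}. A follower that has active requests picks one uniformly and moves to the team of its sender.
\end{enumerate}

Let $\lambda=pq$. The following two properties are immediate.

\begin{cla}\label{p:indep}
Given $M$, the leaders of step 1 make active requests independently, each with probability $\lambda$, and the recipient of an active request has the distribution described in step 1.
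\end{cla}

\begin{cla}\label{p:mono}
A matched follower stays matched. In each round, $D$ decreases by the number of unmatched followers that receive an active request.
\end{cla}

We denote by $M(t)$ the matching after $t$ rounds, and let
$$\tau(\varepsilon)=\min\{t\ge0:D(M(t))<\varepsilon m\}.$$

\section{Convergence to approximate stable matchings}\label{sec:approx}
In this section the network and the initial matching are arbitrary, and a stable matching need not exist. For $0<\varepsilon<1$ define
\begin{equation}\label{eq:K}
K=\max\{3,\lceil1/\varepsilon\rceil\},\qquad \delta=K-\frac1\varepsilon+\frac1\Delta .
\end{equation}
Observe that $\delta m\ge\delta\Delta\ge1$. Our main result is the following.

\begin{thm}\label{thm:main}
Let $G$ have $m$ followers and maximum leader degree $\Delta\ge2$. Let $0<\varepsilon<1$ and $c>0$. From any initial matching,
$$
\tau(\varepsilon)\le\left\lceil 72\big(c+3\ln(1+2/\delta)\big)\,\frac{\Delta^{K-2}}{\varepsilon\,pq}\right\rceil
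$$
with probability at least $1-e^{-c\delta m}$.
\end{thm}

\begin{cor}\label{cor:main}
Under the same assumptions, the following hold with implied constants that depend only on $\varepsilon$.
\begin{itemize}
\item[(i)] If $K\ne1/\varepsilon$, then $\tau(\varepsilon)=O(\Delta^{K-2}/pq)$ in expectation and with probability $1-e^{-\Omega(m)}$.
\item[(ii)] If $K=1/\varepsilon$, then $\tau(\varepsilon)=O(\Delta^{K-2}\log\Delta/pq)$ in expectation and with probability at least $1-1/m$.
\end{itemize}
\end{cor}
\begin{IEEEproof}
In case (i), $\delta\ge K-1/\varepsilon>0$ and we take $c=1$. In case (ii), $\delta=1/\Delta$; we take $c=2\ln\Delta$ and use $2(\ln\Delta)/\Delta\ge(\ln m)/m$, which holds for $2\le\Delta\le m$. The expectations follow by integrating the tail bound over $c$, since $\delta m\ge1$.
\end{IEEEproof}

An exponentially small failure probability is available in both cases. For $\varepsilon\le1/2$ we have $K-1\le\lfloor1/\varepsilon\rfloor$, so the choice $c=\Delta$ gives $O(\Delta^{\lfloor1/\varepsilon\rfloor}/(\varepsilon pq))$ rounds with probability at least $1-e^{-m}$.

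\begin{example}
For $\varepsilon=0.3$, the bound \eqref{eq:old} is of order $m(\Delta/pq)^3$, and ours is of order $\Delta^2/pq$. For $\varepsilon=0.1$, the orders are $m(\Delta/pq)^{10}$ and $\Delta^8\log\Delta/pq$. If $\Delta$, $\varepsilon$, $p$ and $q$ are constants, then a constant number of rounds suffices with probability $1-e^{-\Omega(m)}$.
\end{example}

The proof requires a family of alternating paths that can be followed from one round to the next. We obtain it through a bookkeeping device, which the agents themselves do not use. Give each leader $\ell$ a set of $c_\ell$ \emph{seats}. Assign to the followers $f\in T_\ell(M^*)$ distinct seats $\home(f)$ of $\ell$, once and for all. Followers that are unmatched in $M^*$ have no home.

\begin{defn}[Seating]
A seating of $M$ places the members of each team $T_\ell(M)$ in distinct seats of $\ell$, so that every $f\in T_\ell(M)\cap T_\ell(M^*)$ occupies $\home(f)$.
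\end{defn}

Start with any seating of $M(0)$. Before each round, designate one empty seat of each poor leader as its \emph{spare} seat. After the round, followers that changed team first vacate their old seats. Then, if $\ell$ has recruited $f$, we proceed as follows.
\begin{itemize}
\item If $f\notin T_\ell(M^*)$, then $f$ takes the spare seat of $\ell$.
\item If $f\in T_\ell(M^*)$, then $f$ takes $\home(f)$. The occupant of that seat, if there is one, moves to the spare seat of $\ell$.
\end{itemize}
A leader recruits at most one follower per round, and a follower is never displaced from its own home. The result is therefore a seating of the new matching.

\begin{defn}[Chain]
A chain of size $h\ge1$ is a sequence $C=(f_1,\ldots,f_h)$ of followers with homes such that $f_1$ is unmatched, $f_{i+1}$ occupies $\home(f_i)$ for $1\le i<h$, and $\home(f_h)$ is empty. We call $f_h$ the \emph{target} of $C$, $\home(f_h)$ its \emph{end seat}, and the owner of that seat its \emph{head}.
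\end{defn}

Chains play the role of the deficit-decreasing paths of~\cite{cf}: sending every follower of a chain to its home would reduce the deficit by one. The head is poor and adjacent to the target. Moreover, the target is not in the head's team, since it would otherwise occupy the end seat.

The next two lemmas count the chains and describe their evolution.

\begin{lem}\label{lem:count}
In any seating of $M$, the chains are pairwise disjoint and there are at least $D(M)$ of them.
\end{lem}

\begin{lem}\label{lem:evolve}
Let $C=(f_1,\ldots,f_h)$ be a chain, and consider a round in which $f_1$ receives no active request.
\begin{itemize}
\item[(a)] If some follower of $C$ receives an active request, then after the round $f_1$ starts a chain of size at most $h-1$.
\item[(b)] Otherwise, $C$ remains a chain unless its end seat is filled. This can happen only if the end seat is the spare seat of the head, and the head recruits a follower that is not the target of any chain it heads.
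\end{itemize}
\end{lem}
\begin{IEEEproof}
Both lemmas are proved in Appendix~\ref{app:chains}.
\end{IEEEproof}

Part (a) explains why competition is harmless. If the head makes an active request to a matched target, then the chain gets shorter, or its first follower gets matched, regardless of which leader obtains the target.

\subsection{Proof of Theorem~\ref{thm:main}}
We construct a potential that rewards short chains. Let $\kappa=K+1/\Delta$ and $\theta=1/(12\Delta^{K-2})$. For $h\ge1$ define
$$
a_h=(\kappa-h)_+,\qquad u_h=\theta\sum_{j>h}a_j\Delta^{j-h},\qquad w_h=1-u_h .
$$
Then $u_h=0$ for $h\ge K$, and
\begin{equation}\label{eq:rec}
u_{h-1}=\Delta(u_h+\theta a_h)\qquad(h\ge2).
\end{equation}
Since $\Delta\ge2$,
$$
u_1=\theta\Delta^{K-2}\sum_{i=0}^{K-2}\big(i\Delta^{1-i}+\Delta^{-i}\big)\le\frac{4+2}{12}=\frac12 .
$$
Hence $1/2\le w_1\le w_2\le\cdots\le1$. We also record that
\begin{equation}\label{eq:theta}
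\theta K\Delta\le\frac{K}{12\cdot2^{K-3}}\le\frac14 .
\end{equation}

Let $\nu_\ell=|T_\ell(M^*)|\le\Delta$. Let $\beta_\ell$ be the number of binary digits of the number of unmatched neighbors of $\ell$, with $\beta_\ell=0$ if there are none. For a seating of $M$, set
$$
A=\sum_C a_{|C|},\qquad W=\prod_C w_{|C|},\qquad B=\theta K\sum_{\ell\in L}\nu_\ell\beta_\ell ,
$$
where $C$ ranges over the chains. The potential is
$$
\Psi=3\big(D(M)-\varepsilon m\big)+B+\ln W .
$$
The term $B$ accounts for heads that ignore their targets because they give priority to unmatched neighbors. Primes denote values after one round.

\begin{lem}\label{lem:drift}
From any seating, $\EE\,e^{\Psi'}\le e^{\Psi-\lambda\theta A}$.
\end{lem}
\begin{IEEEproof}
Call the head of a chain \emph{distracted} if it has an unmatched neighbor, and \emph{searching} otherwise. Let $A_\ell$ be the contribution to $A$ of the chains headed by $\ell$. Let $J$ be the number of followers that become matched in the round, so that $D'=D-J$. We associate a random variable $Y_\ell$ with each head.

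First consider a searching head $\ell$. Each of its chains $C$ has size $h\ge2$, since the target is matched. Define $\xi_C$ as follows.
\begin{itemize}
\item If $\ell$ makes an active request to the target of $C$, then $\xi_C=w_{h-1}/w_h$.
\item If $C$ ends at the spare seat of $\ell$, and $\ell$ makes an active request to a follower that is not the target of any of its chains, then $\xi_C=1/w_h$.
\item In all other cases, $\xi_C=1$.
\end{itemize}
Put $\pi=1/|N_\ell\setminus T_\ell(M)|\ge1/\Delta$. The first case has probability $\lambda\pi$, and the second has probability at most $\lambda(1-\pi)$. By \eqref{eq:rec},
\begin{align*}
\EE[\xi_C-1]&\le\lambda\pi\Big(\frac{w_{h-1}}{w_h}-1\Big)+\lambda(1-\pi)\Big(\frac1{w_h}-1\Big)\\
&=\frac{\lambda}{w_h}(u_h-\pi u_{h-1})\le-\lambda\theta a_h .
\end{align*}
Let $Y_\ell$ be the product of $\xi_C$ over the chains of $\ell$. At most one factor differs from $1$, so $Y_\ell-1=\sum_C(\xi_C-1)$. Therefore
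\begin{equation}\label{eq:search}
\EE Y_\ell\le1-\lambda\theta A_\ell\le e^{-\lambda\theta A_\ell}.
\end{equation}

We next claim that, for every outcome of the round,
\begin{equation}\label{eq:W}
W'/W\le4^J\prod_{\ell\text{ searching}}Y_\ell .
\end{equation}
Set $\xi_C=1$ for chains with a distracted head. For a chain $C=(f_1,\ldots,f_h)$, let $w'(C)$ be the factor of $W'$ given by the chain that $f_1$ starts after the round, or $1$ if there is no such chain. All other factors of $W'$ are at most $1$, so $W'\le\prod_Cw'(C)$. Call $C$ \emph{exceptional} if $f_1$ becomes matched, or if its head is distracted and its end seat is filled. There are at most $J$ chains of the first kind. There are also at most $J$ of the second kind, because a distracted head recruits only unmatched followers and each recruitment fills at most one previously empty seat. For an exceptional chain we use $w'(C)\le1\le2\xi_Cw_h$. For every other chain, Lemma~\ref{lem:evolve} and the monotonicity of the weights give $w'(C)\le\xi_Cw_h$. This proves \eqref{eq:W}.

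Now reveal the active requests of the distracted heads one at a time, in a fixed order. Call such a head $\ell$ \emph{crowded} if at least half of its unmatched neighbors have received an active request from earlier distracted heads. If $\ell$ is crowded, set $Y_\ell=e^{-\theta K\nu_\ell}$. If $\ell$ is not crowded and makes an active request to a follower that has received none from the earlier heads, set $Y_\ell=1/2$. Otherwise set $Y_\ell=1$.

The second case occurs for at most $J$ heads. A crowded head loses at least half of its unmatched neighbors, so $\beta'_\ell\le\beta_\ell-1$. By Property~\ref{p:mono}, no $\beta_\ell$ increases. It follows that
\begin{equation}\label{eq:B}
2^{-J}e^{B'-B}\le\prod_{\ell\text{ distracted}}Y_\ell .
\end{equation}
A head that is not crowded has $Y_\ell=1/2$ with conditional probability at least $\lambda/2$. Thus
\begin{equation}\label{eq:distr}
\EE[Y_\ell\mid\text{earlier requests}]\le\max\{e^{-\theta K\nu_\ell},1-\lambda/4\}
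\le e^{-\lambda\theta K\nu_\ell}\le e^{-\lambda\theta A_\ell}.
\end{equation}
The second inequality uses \eqref{eq:theta}. The third holds because $\ell$ heads at most $\nu_\ell$ chains and $a_h\le K$.

Since $4e^{-3}\le1/2$, inequalities \eqref{eq:W} and \eqref{eq:B} give $e^{\Psi'-\Psi}\le\prod_\ell Y_\ell$, with the product taken over all heads. For a searching head, $Y_\ell$ depends only on its own active request. The lemma follows from Property~\ref{p:indep}, \eqref{eq:search} and \eqref{eq:distr}.
\end{IEEEproof}

We now bound $A$ from below in terms of $\Psi$, for a seating with $D\ge\varepsilon m$. By Lemma~\ref{lem:count}, there are at least $D$ chains and their sizes add up to at most $m$. Hence
\begin{equation}\label{eq:A}
A\ge\sum_C(\kappa-|C|)\ge\kappa D-m=\varepsilon\delta m+\kappa(D-\varepsilon m).
\end{equation}
For $h<K$ we have $-\ln w_h\le1\le a_h$, and for $h\ge K$ we have $w_h=1$. Therefore $0\le-\ln W\le\min\{A,m\}$. By \eqref{eq:theta},
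$$
0\le B\le\frac{m(1+\log_2\Delta)}{4\Delta}\le B_0:=\frac{m\ln\Delta}{\Delta}\le m .
$$
Together with \eqref{eq:A} and $\kappa\ge3$, these estimates give
$$
-m\le\Psi\le4m,\qquad -A\le\Psi\le A+B_0,\qquad \delta m\le A/\varepsilon .
$$
Define the $1$-Lipschitz function $v(y)=2\delta m+(|y|-B_0)_+$. We have shown that $v(\Psi)\le3A/\varepsilon$. With $\sigma=\varepsilon\lambda\theta/3\le1$, Lemma~\ref{lem:drift} yields
\begin{equation}\label{eq:var}
\EE\,e^{\Psi'}\le e^{\Psi-\sigma v(\Psi)}\qquad\text{whenever }D\ge\varepsilon m .
\end{equation}

It remains to convert \eqref{eq:var} into a bound on $\tau(\varepsilon)$. For real $y$, let
$$
\varphi(y)=\exp\Big(\delta m\int_{-m}^y\frac{ds}{v(s)}\Big).
$$
The derivative of $\varphi$ is $\delta m\varphi/v$. Its logarithm is continuous and piecewise differentiable, with slope at most $(\delta m+1)/v\le1$, because $\delta m\ge1$. Hence $x\mapsto\varphi(\ln x)$ is increasing and concave. Whenever $D\ge\varepsilon m$, Jensen's inequality and \eqref{eq:var} give
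$$
\EE\,\varphi(\Psi')\le\varphi\big(\Psi-\sigma v(\Psi)\big)\le e^{-\delta m\sigma/2}\varphi(\Psi),
$$
where the last step uses $v\le2v(\Psi)$ on the interval $[\Psi-\sigma v(\Psi),\Psi]$. Before time $\tau(\varepsilon)$ we have $1\le\varphi(\Psi)\le\varphi(4m)$. Writing $\Psi_t$ for the potential after $t$ rounds, induction on $t$ gives
$$
\Pr\big(\tau(\varepsilon)>t\big)\le\EE\big[\varphi(\Psi_t)\mathbf 1_{\{\tau(\varepsilon)>t\}}\big]\le\varphi(4m)\,e^{-\delta m\sigma t/2}.
$$
Finally,
$$
\int_{-m}^{4m}\frac{ds}{v(s)}\le2\int_0^{4m}\frac{ds}{v(s)}
\le\frac{\ln\Delta}{\delta\Delta}+2\ln(1+2/\delta)\le3\ln(1+2/\delta),
$$
since $(1+1/\delta)^{\delta\Delta}\ge1+\Delta$ by Bernoulli's inequality. Substituting the value of $\sigma$, we obtain
$$
\Pr\big(\tau(\varepsilon)>t\big)\le\exp\left(-\delta m\Big[\frac{\varepsilon\lambda t}{72\Delta^{K-2}}-3\ln(1+2/\delta)\Big]\right),
$$
and the theorem follows.

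\begin{rem}
The proof uses the number $m$ only through $|M^*|\le m$ and $\Delta\le m$. It can therefore be replaced by $\max\{|M^*|,\Delta\}$, both in the definition of $\tau(\varepsilon)$ and in the probability bound. When $|M^*|\ge\Delta$, this gives the multiplicative guarantee $|M|>(1-\varepsilon)|M^*|$. The proof also allows a follower to choose among its active requests in an arbitrary way.
\end{rem}

\section{Slow convergence}\label{sec:slow}
We now show that the exponent in Theorem~\ref{thm:main} is the correct one, even if a stable matching exists and the algorithm starts with all teams empty.

For $n,k\ge2$, let $H_{n,k}$ be the following network. The followers form layers $F_1,\ldots,F_k$ of size $n$, and the leaders form layers $L_1,\ldots,L_k$. Layer $L_1$ consists of a single leader $\ell^*$, with constraint $n$ and neighborhood $F_1$. For $2\le i\le k$, layer $L_i$ consists of $n$ leaders with constraint $1$. Each of them is adjacent to all of $F_{i-1}$ and to one follower of $F_i$, called its \emph{partner}, and different leaders have different partners. The maximum degree is $\Delta=n+1$ on both sides of the network. Matching $F_i$ to $L_i$ for every $i$ gives a stable matching.

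\begin{thm}\label{thm:lower}
Fix $0<\varepsilon<1$ and let $K$ be as in \eqref{eq:K}. There is a constant $C_\varepsilon$ such that, for every $\Delta\ge3$, there are arbitrarily large networks of maximum degree $\Delta$ that admit a stable matching and have the following property. Starting from the empty matching, for all $p,q\in(0,1]$ and $t\ge0$,
$$
\Pr\big(\tau(\varepsilon)\le t\big)\le C_\varepsilon\left(\frac{pq\,t}{\Delta^{K-2}}+\frac{(\ln\Delta)^{K-1}}{\Delta}\right).
$$
In particular, $\EE\,\tau(\varepsilon)=\Omega(\Delta^{K-2}/pq)$ on these networks once $\Delta$ is large enough in terms of $\varepsilon$.
\end{thm}

Coviello and Franceschetti asked whether an exponential gap between approximate and exact stability can occur when the degree grows less than linearly, for instance logarithmically. The next result shows that the degree need not grow at all.

\begin{thm}\label{thm:three}
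Start the algorithm on $H_{n,k}$ from any matching in which $\ell^*$ is poor and all followers in $F_1\cup\cdots\cup F_{k-1}$ are matched. Then a stable matching is reached within $t$ rounds with probability at most $pq\,t/n^{k-2}$. For $n=2$, the maximum degree is three and this bound equals $4pq\,t\,2^{-m/2}$.
\end{thm}

We describe the idea here and give the full proofs in Appendix~\ref{app:lower}. To match a follower of $F_k$, a vacancy has to travel from $L_1$ to $L_k$. A poor leader in an intermediate layer $L_i$ pushes its vacancy forward by recruiting its partner, which is one choice out of $\Delta$. It pushes the vacancy backward by recruiting any follower of $F_{i-1}$ currently matched to $L_{i-1}$. Once a constant fraction of the vacancies has gone through, there are order $\Delta$ choices of the second kind. Each of the $k-2$ intermediate layers then reduces the flow of vacancies by a factor of order $\Delta$. Since $\ell^*$ releases at most $\lambda$ vacancies per round on average, delivering order $\Delta$ further vacancies takes order $\Delta^{k-1}/\lambda$ rounds. For $\varepsilon<1/2$ we take $k=K-1$, the largest integer below $1/\varepsilon$.

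\section{Discussion}
For a fixed accuracy, the worst-case performance of the algorithm of~\cite{cf} is governed by the degree of the leaders, and does not deteriorate as the population grows. The exponent of the degree is a step function of the accuracy. It equals one for $\varepsilon\ge1/3$, and it increases by one each time $\varepsilon$ falls below the reciprocal of a further integer. Reluctant agents slow the worst case only by the factor $1/pq$.

One gap remains for fixed $\varepsilon$. At the values $\varepsilon=1/3,1/4,\ldots$, our upper and lower bounds differ by a factor $\log\Delta$, and we do not know whether this factor is needed. We have also not determined how the constant in front of $\Delta^{K-2}$ depends on $\varepsilon$. Finally, our lower bounds concern this particular algorithm. It would be interesting to know whether some other memoryless local rule achieves an exponent that stays bounded as $\varepsilon\to0$.

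\appendices

\section{Proofs of Lemmas~\ref{lem:count} and~\ref{lem:evolve}}\label{app:chains}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:count}]
Consider the map that sends $f$ to the occupant of $\home(f)$, defined when $f$ has a home and that home is occupied. The map is injective, and its values are matched followers. Iterating it from an unmatched follower therefore produces a finite sequence without repetitions, and sequences with different starting points are disjoint. Every chain is such a sequence, so the chains are disjoint.

A sequence that starts at an unmatched follower with a home either is a chain or ends at a matched follower without a home. The number of chains is thus at least the number of followers matched in $M^*$ but not in $M$, minus the number matched in $M$ but not in $M^*$. This difference is $|M^*|-|M|=D(M)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:evolve}]
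Let $i<h$, and suppose that $f_i$ receives no active request. The seat $\home(f_i)$ is occupied by $f_{i+1}$ at the beginning of the round, so it is not a spare seat. Hence the update rule places nobody new in it. After the round, the seat is empty if $f_{i+1}$ changed team, and is still occupied by $f_{i+1}$ otherwise. Also, a matched follower changes team exactly when it receives an active request, since leaders do not send requests to their own teams.

For (a), let $j\ge2$ be the least index such that $f_j$ receives an active request. By the preceding observation, $(f_1,\ldots,f_{j-1})$ is a chain after the round.

For (b), the same observation shows that $f_2,\ldots,f_h$ keep their seats. So $C$ remains a chain if $\home(f_h)$ remains empty. Since $f_h$ is not recruited, this seat can be filled only by being used as the spare seat of the head. If the head recruits the target of another of its chains, that target takes its own home, which is empty and different from $\home(f_h)$, and nobody is displaced. This proves (b).
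\end{IEEEproof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:three}}\label{app:lower}
We first introduce coordinates for the matchings of $H_{n,k}$. We then bound the flow of vacancies through the layers, and show that the hypotheses of this bound are met shortly after an empty start. The two theorems are deduced at the end.

\subsection{Matchings of $H_{n,k}$}
Let $x_i$ be the number of followers of $F_i$ matched to $L_i$. For $i<k$, let $e_i$ be the number of unmatched followers of $F_i$, and let $U=e_1+\cdots+e_{k-1}$. For $i\ge2$, let $y_i$ be the number of poor leaders in $L_i$. The leaders of $L_i$ hold $n-x_{i-1}-e_{i-1}$ followers of $F_{i-1}$ and $x_i$ followers of $F_i$. Hence
\begin{equation}\label{eq:y}
y_i=x_{i-1}+e_{i-1}-x_i\qquad(2\le i\le k).
\end{equation}
For $1\le i<k$, define $X_i=x_i+e_i+e_{i+1}+\cdots+e_{k-1}$. By \eqref{eq:y},
\begin{equation}\label{eq:X}
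X_{i-1}-X_i=y_i\quad(2\le i<k),\qquad X_{k-1}=x_k+y_k\ge x_k .
\end{equation}
The deficit equals the number of unmatched followers, which is $U+n-x_k$. By Property~\ref{p:mono}, $U$ never increases and $x_k$ never decreases. We write $x_i(t)$, $U(t)$, and so on, for the values at $M(t)$.

\subsection{The flow through the layers}
\begin{lem}\label{lem:flow}
Let $b\ge0$ be an integer with $X_1(0)\le b$, and let $r\ge1$. Suppose that either
\begin{itemize}
\item[(i)] $2r\le b+1-U(0)$, or
\item[(ii)] $U(0)=0$ and $r=b+1=n$.
\end{itemize}
Then, for every $t\ge0$,
$$
\EE\,(x_k(t)-b)_+\le(k-1)U(0)+\frac{\lambda t}{r^{k-2}} .
$$
\end{lem}
\begin{IEEEproof}
Let $z_i=(X_i-b)_+$ for $1\le i<k$, and let
$$\Phi=\sum_{i=1}^{k-1}r^{i-1}(z_i+U).$$
We show that the conditional expected increase of $\Phi$ in any round is at most $\lambda$. This suffices, because initially all $z_i$ vanish and $\Phi\le(k-1)r^{k-2}U(0)$, while $\Phi\ge r^{k-2}(x_k-b)_+$ at all times by \eqref{eq:X}.

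For $2\le i<k$, let $\mu_i=z_{i-1}-z_i$. By \eqref{eq:X}, $0\le\mu_i\le y_i$. At the beginning of the round, \emph{mark} $\mu_i$ of the poor leaders in $L_i$. Let $P_1$ be the number of active requests made by $\ell^*$. For $2\le i<k$, let $P_i$ be the number of marked leaders of $L_i$ whose partner is matched and who make an active request to it. For $1\le i\le k-2$, let $Q_i$ be the number of followers of $F_i$ that are matched to $L_i$ and receive an active request from a marked leader of $L_{i+1}$. Set $Q_{k-1}=0$. We claim that
\begin{equation}\label{eq:z}
z_i'\le z_i+P_i-Q_i\qquad(1\le i<k).
\end{equation}

Indeed, $x_i+e_i$ counts the followers of $F_i$ that are not matched to $L_{i+1}$, and no $e_j$ increases. Hence $X_i$ can increase only through followers of $F_i$ that move from $L_{i+1}$ to $L_i$. For $i=1$, there are at most $P_1$ such moves. For $i\ge2$, marked leaders cause at most $P_i$ of them, and unmarked leaders cause at most
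$$
y_i-\mu_i=\min\{X_{i-1},b\}-\min\{X_i,b\}\le b-X_i+z_i .
$$
A follower counted by $Q_i$ has only one neighbor in $L_i$, namely its current leader, so it moves to $L_{i+1}$. Since also $b-X_1+z_1\ge0$, we obtain $X_i'-b\le z_i+P_i-Q_i$ for every $i<k$. The right side is nonnegative, because $Q_i\le\mu_{i+1}\le z_i$ for $i\le k-2$. This proves \eqref{eq:z}.

A marked leader requests a matched follower only if all of its $\Delta$ neighbors are matched, and it then chooses uniformly among them. Therefore
$$
\EE P_1\le\lambda,\qquad \EE P_i\le\lambda\mu_i/\Delta\le\lambda\quad(2\le i<k).
$$
If some marked leader has an unmatched neighbor, that neighbor lies in $F_1\cup\cdots\cup F_{k-1}$, and $U$ decreases by at least $\lambda$ in expectation. In this case no term of $\Phi$ increases in expectation.

Suppose instead that no marked leader has an unmatched neighbor. We claim that $\EE Q_i\ge r\lambda\mu_{i+1}/\Delta$ for $i\le k-2$. We may assume $\mu_{i+1}\ge1$. Then $z_i\ge1$, so $x_i\ge X_i-U\ge b+1-U(0)$. Moreover,
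$$
\EE Q_i=x_i\big(1-(1-\lambda/\Delta)^{\mu_{i+1}}\big).
$$
Under (i), we have $x_i\ge2r$, and the claim follows from $1-\exp(-s)\ge s/2$ for $0\le s\le1$. Under (ii), we have $x_i=n=r$ and $\mu_{i+1}=z_i=1$, and the claim holds with equality. Consequently,
$$
\EE[\Phi'-\Phi]\le\lambda+\sum_{i=2}^{k-1}r^{i-1}\frac{\lambda\mu_i}{\Delta}-\sum_{i=1}^{k-2}r^{i}\frac{\lambda\mu_{i+1}}{\Delta}=\lambda ,
$$
as required.
\end{IEEEproof}

\subsection{The first rounds after an empty start}
\begin{lem}\label{lem:start}
Let $M(0)=\emptyset$, $t_0=\lceil4(\ln n)/\lambda\rceil$ and $\Lambda=(2+4\ln n)^k$. Then $\EE X_1(t_0)\le k\Lambda$.
\end{lem}
\begin{IEEEproof}
The expected increase of $x_1$ in a round is at most $\lambda$. For $i\ge2$, a poor leader of $L_i$ makes an active request to its partner with probability at most $\lambda/(e_{i-1}+1)$. By \eqref{eq:y}, the expected increase of $x_i$ is at most
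$$
\lambda\,\frac{x_{i-1}+e_{i-1}}{e_{i-1}+1}\le\lambda(1+x_{i-1}).
$$
Induction on $i$ gives $1+\EE x_i(t)\le(1+\lambda t)^i$. In particular, $\EE x_i(t)\le\Lambda-1$ for all $i\le k$ and $t\le t_0$.

Now let $i<k$ and suppose that $e_i\ge1$. Each poor leader of $L_{i+1}$ makes an active request to a given unmatched follower of $F_i$ with probability at least $\lambda/(e_i+1)\ge\lambda/(2e_i)$. Put $y=\min\{y_{i+1},e_i\}$, and note that $y\ge e_i-x_{i+1}$ by \eqref{eq:y}. The follower becomes matched with probability at least $1-\exp(-\lambda y/(2e_i))\ge\lambda y/(4e_i)$. Hence, given the current matching,
$$
\EE e_i'\le(1-\lambda/4)e_i+(\lambda/4)x_{i+1}.
$$
This also holds when $e_i=0$. Iterating, $\EE e_i(t_0)\le n\exp(-\lambda t_0/4)+\Lambda-1\le\Lambda$. The lemma follows from $X_1=x_1+e_1+\cdots+e_{k-1}$.
\end{IEEEproof}

\subsection{Conclusion of the proofs}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
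Let $R\ge1$ be any integer. If $\varepsilon\ge1/2$, then $K=3$. Take $R$ disjoint stars, each consisting of a leader with constraint $\Delta$ and its $\Delta$ neighbors. Then $\EE|M(t)|\le R\lambda t$, whereas $\tau(\varepsilon)\le t$ requires $|M(t)|>(1-\varepsilon)R\Delta$. Markov's inequality gives the result.

Now let $\varepsilon<1/2$. Put $k=K-1\ge2$, $\gamma=1-k\varepsilon>0$, $n=\Delta-1$ and $b=\lfloor\gamma n/2\rfloor$. We may assume $b\ge4$, since the finitely many remaining values of $\Delta$ are covered by enlarging $C_\varepsilon$.

Consider one copy of $H_{n,k}$, started from the empty matching. By Lemma~\ref{lem:start}, the event $X_1(t_0)>b/2$ has probability at most $2k\Lambda/b$. Outside this event, $U(t_0)\le X_1(t_0)\le b/2$, and Lemma~\ref{lem:flow}(i) applies from time $t_0$ on with $r=b/4$. Since $x_k(t)\le x_k(t_0+t)\le n$, we obtain
\begin{equation}\label{eq:copy}
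\EE\,(x_k(t)-b)_+\le\frac{2k\Lambda n}{b}+k^2\Lambda+\lambda t\Big(\frac4b\Big)^{k-2}.
\end{equation}

Take $R$ disjoint copies of $H_{n,k}$, so that $\varepsilon m=(1-\gamma)Rn$. The deficit of each copy is at least $n-x_k$. If $\tau(\varepsilon)\le t$, the sum of $x_k(t)$ over the copies therefore exceeds $\gamma Rn$, and the sum of $(x_k(t)-b)_+$ exceeds $\gamma Rn/2$. By Markov's inequality, $\Pr(\tau(\varepsilon)\le t)$ is at most $2/(\gamma n)$ times the right side of \eqref{eq:copy}. Since $b\ge\gamma n/4$ and $k=K-1$, this is the stated bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:three}]
The assumptions give $U(0)=0$ and $X_1(0)=x_1(0)\le n-1$. A stable matching has $x_k=n$. By Lemma~\ref{lem:flow}(ii),
$$\Pr\big(x_k(t)=n\big)=\EE\,(x_k(t)-n+1)_+\le\lambda t/n^{k-2}.$$
For $n=2$ we have $m=2k$, which gives the last assertion.
\end{IEEEproof}

\end{document}
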